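\documentclass{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Noise seeded synchronization: a Kuramoto transition for weakly damped quasi-cycle oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quasi-cycle oscillator keeps moving only because noise excites it. We prove that such oscillators, with independent noises and ordinary diffusive coupling, can lock into a permanent collective rhythm. The setting is an infinite all-to-all network of the three-species Wilson--Cowan units of Di Patti, Fanelli and Rosi, in which only the mediator species fluctuates. The gain $r$ is large, the coupling is $kr$ with $k>1/8$, and the turnover rate and mean copy number of the mediator are proportional to $r$. Without noise the network is globally stable. With noise, for almost every scaled copy number and all large $r$, there is one stationary state, the periodic states correspond one to one to the roots of a scalar self-consistency equation, and every solution converges to one of these states. The copy number below which the stationary state is unstable is found in closed form, to leading order in $r$. For large $k$ it is also the threshold for the existence of a rhythm, whose amplitude follows a square-root law. The instability disappears if the two neuronal populations of a unit are given independent mediators.
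\end{abstract}

\maketitle

\section{Introduction}

Kuramoto's theory describes how a large population of self-sustained oscillators acquires a common rhythm. It provides a self-consistency equation for the order parameter, an explicit threshold, and a square-root law at onset \cite{Kuramoto,Acebron}. Many biological oscillators, however, are not self-sustained. Their rate equations spiral into a fixed point, and the observed oscillation is a quasi-cycle maintained by demographic noise \cite{McKane}. Stochastic versions of the Wilson--Cowan model are a standard example \cite{WC,Bressloff,Zankoc}. Di Patti, Fanelli and Rosi \cite{DFR} recently added to the excitatory--inhibitory unit of \cite{Zankoc} a third species $Z$, which degrades both neuronal populations. They asked what noise confined to a subset of the variables can sustain, studied one unit in the linear noise approximation, and proposed coupled units of this kind as a setting for synchronization beyond Kuramoto's.

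It is not evident that this setting has a synchronization transition at all. In the linear noise approximation different nodes can be correlated \cite{Zankoc}, but the average over infinitely many nodes follows the damped linear equation and decays. Greenwood, McDonnell and Ward \cite{GMW} observed a transition numerically, after inserting separate coupling terms into the phase and amplitude equations of linear quasi-cycles. Proofs that noise can create a collective rhythm begin with Scheutzow \cite{Scheutzow}, and include firing-rate networks \cite{THF} and the excitable systems of Lu\c{c}on and Poquet \cite{LP1,LP2}, whose work is the closest to ours. In \cite{THF,LP1,LP2} the mean follows, exactly or to leading order, the vector field smoothed by a fixed Gaussian, and the smoothing moves the system across a bifurcation. This cannot happen for the unit of \cite{DFR}. Its divergence is a negative constant, smoothing preserves that constant, and Bendixson's criterion excludes cycles. Oscillations have also been predicted from truncated moment equations, for multiplicative noise \cite{Kawai} and for finite neuronal populations \cite{TE}.

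The aim of this work is to prove that the transition exists, and to obtain the counterparts of Kuramoto's three results. We treat identical units with infinite neuronal populations and all-to-all diffusive coupling, in the weakly damped regime \eqref{eq:scaling} below. Theorem~\ref{th:main} gives the self-consistency equation and, away from degenerate parameter values, the long-time behaviour of every solution. Theorem~\ref{th:threshold} gives the instability threshold, and Theorem~\ref{th:onset} the square-root law at strong coupling. To our knowledge these are the first proofs of a synchronization transition for diffusively coupled quasi-cycles. No moment closure is assumed.

The mechanism relies on the reaction scheme of \cite{DFR}. The motion of the mean periodically deforms the cloud of nodes around it, and the deformed cloud acts back on the mean through the curvature of the sigmoid. Species $Z$ plays two roles here. It moves the operating point away from the inflection of the sigmoid, and it correlates the noises felt by the two populations of a unit. Both are needed for the feedback to amplify a small oscillation. The proofs, given in the appendices, use the classical methods of Lyapunov--Perron \cite{Henry} and Pontryagin--Melnikov \cite{GH}.

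\section{The network of three-species units}

Node $j=1,\dots,N$ carries excitatory and inhibitory concentrations $x_j,y_j\in[0,1]$ and $n_j$ molecules of $Z$ in a volume $V_1$. With $z_j=n_j/V_1$, and bars denoting network averages,
\begin{equation}\label{eq:model}
\begin{aligned}
\frac{dx_j}{d\tau}&=f\bigl(-r(y_j-\tfrac12)\bigr)-(1+\gamma z_j)x_j+K(\bar x-x_j),\\
\frac{dy_j}{d\tau}&=f\bigl(r(x_j-\tfrac12)\bigr)-(1+\gamma z_j)y_j+K(\bar y-y_j).
\end{aligned}
\end{equation}
The $n_j$ are independent stationary chains generated by $\varnothing\rightleftharpoons Z$, so each is Poisson distributed with mean $n^*=V_1z^*$. As in \cite{DFR},
\[
\rho=\gamma z^*\in(0,1),\qquad f(s)=\frac1{1+be^{-s}},\qquad b=\frac{1-\rho}{1+\rho}.
\]
Put $\mu=1+\rho$ and $\omega=f'(0)=(1-\rho^2)/4$, and note that $f(0)=\mu/2$ and $f''(0)=-\rho\omega$. An isolated noiseless unit has a focus at $(\frac12,\frac12)$ with eigenvalues $-\mu\pm ir\omega$, so large $r$ means weak damping. We fix $\rho,k,\kappa,\nu$ and take $r$ large with
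\begin{equation}\label{eq:scaling}
K=kr,\qquad \text{decay rate of one molecule of $Z$}=\kappa r,\qquad n^*=\nu r,\qquad k>\tfrac18,\quad \kappa,\nu>0 .
\end{equation}
We call \eqref{eq:model} the \emph{joint} model. For comparison we also consider the \emph{split} model, in which the two equations of a node are driven by two independent copies of $n_j$. In neither model do different nodes share any noise.

Set $\eps=1/r$, $t=r\tau$ and $w=(p,q)=\bigl(r(x-\frac12),-r(y-\frac12)\bigr)$, and define
\[
g=f-f(0),\qquad \Phi(p)=\int_0^pg,\qquad H(w)=\Phi(p)+\Phi(q),\qquad F(w)=\bigl(g(q),-g(p)\bigr).
\]
Then \eqref{eq:model} reads exactly
\begin{equation}\label{eq:w}
\dot w_j=F(w_j)-\eps a_jw_j+k(\bar w-w_j)+\sqrt\eps\,\sigma\eta_j\mathbf e,\qquad \mathbf e=(-1,1),\quad \sigma=\frac{\rho}{2\sqrt\nu}.
\end{equation}
Here $\eta_j$ is the diagonal matrix whose two entries are $(n-n^*)/\sqrt{n^*}$ for the mediators acting on $x_j$ and on $y_j$, and $a_j=\mu I+2\sigma\sqrt\eps\,\eta_j\ge I$. The fourth moments of $\eta$ are bounded as $r\to\infty$, and
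\begin{equation}\label{eq:Q}
\E\bigl[\eta(t)\mathbf e\,(\eta(s)\mathbf e)^{T}\bigr]=e^{-\kappa|t-s|}Q,\qquad Q=\begin{pmatrix}1&-\iota\\-\iota&1\end{pmatrix},
\end{equation}
with $\iota=1$ in the joint model and $\iota=0$ in the split model.

Without noise there is no rhythm, for any $N$, $r$ and $K\ge0$. Indeed $\nabla H\cdot F=0$, and convexity of $H$ gives $w\cdot\nabla H(w)\ge H(w)$ and $\sum_j\nabla H(w_j)\cdot(\bar w-w_j)\le0$. If $\eta_j\equiv0$, it follows that
\[
\frac{d}{dt}\sum_jH(w_j)\le-\eps\mu\sum_jH(w_j),
\]
and every node converges to the fixed point.

As in Kuramoto's theory, we study the infinite network
\begin{equation}\label{eq:MV}
\dot w=F(w)-\eps aw+k(m-w)+\sqrt\eps\,\sigma\eta\mathbf e,\qquad m(t)=\E\,w(t).
\end{equation}
The initial value $w(0)$ is any random point of the square $[-r/2,r/2]^2$ which, given $n(0)$, is independent of the future of the mediator. The square is invariant, and Picard iteration on $m$ gives a unique solution. A solution is called stationary or periodic if the law of $(w(t),n(t))$ is, and solutions with the same law are identified.

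The link with finite $N$ is the usual one \cite{Sznitman}. For independent, identically distributed initial data, let $w_j'$ solve \eqref{eq:MV} with the data and mediator of node $j$. Then $d_N=N^{-1}\sum_j|w_j-w_j'|^2$ obeys $\dot d_N\le Cd_N+C|\bar w'-m|^2$. Hence $\E|\bar w(t)-m(t)|^2\le C_re^{Ct}/N$.

\section{Role of species $Z$ in synchronizing the network}

Let $\varphi_t$ be the flow of $F$ and let $A=DF$. The orbits of $\varphi_t$ are the boundaries of the convex sets $D_h=\{H\le h\}$. We write $T(h)$ for their period and $|D_h|$ for the enclosed area. For $m=(p,q)$ put $U_s(m)=D\varphi_s(\varphi_{-s}m)$ and
\begin{equation}\label{eq:S}
S(m)=\int_0^\infty\!\!\int_0^\infty e^{-k(s+s')-\kappa|s-s'|}\,U_s(m)\,Q\,U_{s'}(m)^T\,ds\,ds',\qquad
B(m)=\frac12\begin{pmatrix}f''(q)S_{22}(m)\\-f''(p)S_{11}(m)\end{pmatrix}.
\end{equation}
To leading order, $\eps\sigma^2S(m)$ is the covariance of a cloud of nodes whose mean has reached $m$ along an orbit of $F$, and $\eps\sigma^2B(m)$ is the force that the cloud exerts on its mean. We define the \emph{gain function}
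\begin{equation}\label{eq:Gamma}
\Gamma(h)=\frac{\rho^2}{8\mu}\,\frac1{|D_h|}\int_{D_h}\dv B,\qquad \Gamma(0)=\frac{\rho^2}{8\mu}\dv B(0).
\end{equation}
It depends on $\rho,k,\kappa$, but not on $\nu$ or $r$. It is $C^1$ on $[0,\infty)$ and tends to $0$ at infinity (Appendix~\ref{app:flow}). The self-consistency equation of the network is
\begin{equation}\label{eq:sc}
\Gamma(h)=\nu .
\end{equation}
Call $\nu>0$ \emph{regular} if $\nu\ne\Gamma(0)$ and $\Gamma'\ne0$ at every root of \eqref{eq:sc}. By Sard's theorem almost every $\nu$ is regular. A regular $\nu$ has finitely many roots $0<h_1<\dots<h_\ell$, possibly none. Together with $h_0=0$, they are the zeros of
\begin{equation}\label{eq:amp}
\dot h=h\,\bigl(\Gamma(h)-\nu\bigr),\qquad h\ge0,
\end{equation}
and each zero is either attracting or repelling. Below, $\|\cdot\|_j$ is the norm of $L^j$ on the probability space.

\begin{theorem}\label{th:main}
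Consider the joint or the split model with $\rho\in(0,1)$, $k>1/8$, $\kappa>0$ and $\nu$ regular, and let $M>0$. There are $r_0$ and $C$ such that the following holds for $r\ge r_0$.

(i) Equation \eqref{eq:MV} has exactly one stationary solution, which we label $h_0$. Its mean is $O(1/r)$. Up to time shifts there are exactly $\ell$ non-stationary periodic solutions, labelled $h_1,\dots,h_\ell$. On the $i$-th one the mean winds around the origin with period $T(h_i)+O(r^{-1/2})$, and at all times
\[
H(m(t))=h_i+O(r^{-1/2}),\qquad \E|w(t)-m(t)|^2=O(1/r),\qquad \bigl|\E\,e^{i\arg w(t)}\bigr|=1-O(1/r).
\]

(ii) Every solution converges exponentially fast, in quadratic Wasserstein distance, to the stationary solution or to a time shift of one of the periodic solutions.

(iii) Suppose that $|m(0)|\le M$ and $\|w(0)-m(0)\|_4\le Mr^{-1/2}$. Suppose also that $|H(m(0))-h_i|\ge Cr^{-1/2}$ for each repelling $h_i>0$, and that $|m(0)|\ge C/r$ if $h_0$ is repelling. Then the label of the limit in (ii) is the limit of \eqref{eq:amp} started at $H(m(0))$.

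(iv) A state with a repelling label is unstable: there are solutions that start arbitrarily close to it and converge to another state.
\end{theorem}

The proof is in Appendices~\ref{app:elim} and~\ref{app:planar}. The last quantity in (i) is Kuramoto's order parameter. In a periodic state the nodes are thus phase locked, and their distance from one another is smaller, by a factor of order $r^{-1/2}$ or less, than the oscillation which their fluctuations sustain.

Theorem~\ref{th:main} identifies a critical scaled copy number,
\[
\nu_c=\sup_{h\ge0}\Gamma(h).
\]
For $\nu>\nu_c$ and large $r$, every solution relaxes to the stationary state. For regular $\nu<\nu_c$ the largest root of \eqref{eq:sc} is attracting, so for large $r$ the network has an attracting collective rhythm. The stationary state attracts when $\nu>\Gamma(0)$ and is unstable when $\nu<\Gamma(0)$. Synchronization is therefore reached by \emph{lowering} the number of mediator molecules, that is, by increasing the noise. It remains to decide when $\nu_c$ is positive.

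\section{The critical copy number and the onset of the rhythm}

\begin{theorem}\label{th:threshold}
Let $\rho\in(0,1)$, $k>1/8$ and $\kappa>0$, and put $u=k/\omega$, $v=(k+\kappa)/\omega$. Then
\begin{equation}\label{eq:G0}
\Gamma(0)=\frac{\rho^4}{(1+\rho)(1-\rho^2)}\;\frac{\mathcal N(u,v)}{v(v^2+1)(v^2+4)(u^2+1)(4u^2+1)(4u^2+9)} .
\end{equation}

(a) In the joint model,
\[
\mathcal N=(8u^4+6u^2-7)v^3(v+u)+(12u^4-17u^2-49)v^2-4u(12u^2+17)v-4(u^2+1)(4u^2+9).
\]
Let $u_-=\bigl[(\sqrt{65}-3)/8\bigr]^{1/2}\approx0.795$ and $u_+=\bigl[(1+\sqrt{17})/2\bigr]^{1/2}\approx1.600$. For every $\kappa$, one has $\Gamma(0)<0$ if $u\le u_-$ and $\Gamma(0)>0$ if $u\ge u_+$. For $u_-<u<u_+$, one has $\Gamma(0)>0$ exactly when $\kappa/\omega$ exceeds a positive value determined by $u$.

(b) In the split model, for all parameters,
\[
\mathcal N=-2(u^2+1)\bigl[2v^3(v+u)+(4u^2+14)v^2+(8u^3+22u)v+4u^2+9\bigr]<0 .
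\]
\end{theorem}

The calculation is in Appendix~\ref{app:threshold}. By (a), the joint model has a transition for every $\rho$ and every mediator lifetime, once $k>\max(1/8,u_+\omega)$. By (b), noise of the same strength and correlation time never destabilizes the stationary state if it acts independently on the two populations.

The instability is re-entrant in the coupling. At fixed $\kappa$, \eqref{eq:G0} decays like $k^{-3}$, so the set of couplings with $\Gamma(0)>\nu$ is bounded. If $\rho\le1/\sqrt3$, then $u_-\omega>1/8$, and the lower edge of this set also lies in the range covered by Theorem~\ref{th:main}. For such $\rho$ and small $\nu$, the stationary state loses stability as $k$ grows, and eventually regains it.

In principle a rhythm of large amplitude could appear before the stationary state loses stability. At strong coupling this does not happen.

\begin{theorem}\label{th:onset}
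Consider the joint model. For each $\rho\in(0,1)$ there is $k_0$ such that, for all $k\ge k_0$ and $\kappa>0$,
\[
\Gamma(h)<\Gamma(0)\quad\text{for all }h>0,\qquad \frac{\Gamma'(0)}{\Gamma(0)}=-3+O(1/k)<0 .
\]
Hence $\nu_c$ is given by \eqref{eq:G0}. Every $\nu<\nu_c$ close enough to $\nu_c$ is regular and has exactly one root. This root is attracting, and
\[
h_1\sim\frac{\nu_c-\nu}{|\Gamma'(0)|}\qquad\text{as }\nu\uparrow\nu_c .
\]
\end{theorem}

The proof is in Appendix~\ref{app:strong}. Since $H(m)\sim\omega|m|^2/2$ near the origin, the amplitude of the rhythm in the limit $r\to\infty$ grows like $\sqrt{\nu_c-\nu}$.

\section{Conclusion}

In the regime \eqref{eq:scaling}, the fluctuations of the mediator alone can make an infinite network oscillate forever, although the noiseless network is globally stable and the nodes share no noise. The transition has a self-consistency equation, an explicit instability threshold and, at strong coupling, a square-root onset. The instability requires one species to act on both neuronal populations.

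The results are asymptotic. We have not estimated $r_0$, which depends on $\nu$, so the immediate neighbourhood of the threshold at fixed $r$ is not described. The threshold can also be small. For $\rho=0.45$, $\kappa=0.8$ and $k=0.3$, \eqref{eq:G0} gives about $5\times10^{-4}$, whereas the large-population simulation of \cite{DFR}, which has the same $\rho$ and $\kappa$, corresponds to $\nu=2$. Couplings $k\le1/8$, non-identical units, finite neuronal populations, and finite networks on times beyond order $\log N$ are not covered.

\appendix

\section{The unperturbed flow}\label{app:flow}

The field $F$ and all its derivatives are bounded. Since $0<f'\le\frac14$,
\begin{equation}\label{eq:eighth}
|\xi\cdot A(m)\xi|=|(f'(q)-f'(p))\xi_1\xi_2|\le\tfrac18|\xi|^2 .
\end{equation}
Hence $|U_s|\le e^{s/8}$, and $S$ and $B$ are bounded on $\R^2$.

The map $p\mapsto\operatorname{sgn}(p)\sqrt{2\Phi(p)}$ is a smooth diffeomorphism of $\R$. Applied to both coordinates, it turns $D_h$ into the disc of radius $\sqrt{2h}$, and $\varphi_t$ into a motion along circles with a smooth positive angular speed. The period is the integral of the inverse speed over the rotations of a point. It is therefore a smooth positive function $T(m)$ on $\R^2$, origin included. Write $\varphi_s(m)=\varphi_{s-nT(m)}(m)$, with $n$ a locally fixed integer close to $s/T(m)$, and differentiate. On compact sets this gives
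\begin{equation}\label{eq:poly}
|D^j\varphi_s(m)|\le C_j(1+|s|)^j .
\end{equation}
As $U_s=(D\varphi_{-s})^{-1}$ and $\det D\varphi_{-s}=1$, the derivatives of $U_s$ also grow polynomially. Thus $S$ and $B$ are smooth.

In the new coordinates, an average over $D_h$ is a quotient of two integrals of the form $\int_{|\zeta|\le1}\phi(\sqrt{2h}\,\zeta)\,d\zeta$. The $h$-derivative of such an integral is $(2h)^{-1/2}\int_{|\zeta|\le1}\zeta\cdot[\nabla\phi(\sqrt{2h}\,\zeta)-\nabla\phi(0)]\,d\zeta$. So the average of a $C^2$ function over $D_h$ is $C^1$ in $h\ge0$, and its $C^1[0,1]$ norm is at most a constant times the $C^2$ norm of the function. In particular $\Gamma$ is $C^1$. Finally, the divergence theorem gives $|\Gamma(h)|\le C\,\mathrm{length}(\partial D_h)/|D_h|$. This tends to $0$, because $D_h$ is convex and its inradius diverges.

\section{Elimination of the fluctuations}\label{app:elim}

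From now on $\eps$ is small. Constants $C$ may depend on $\rho,k,\kappa,\nu,M$, but not on $\eps$. We put $\beta=k-\frac18$ and $c=\beta/6$, and extend the stationary mediator to negative times. Two solutions being compared are driven by the same mediator, and $\delta$ denotes the difference of corresponding quantities.

Write $w=m+\sqrt\eps\,\xi$, and define $\Psi$, $R$ and $\tilde R$ by
\[
\Psi(m,\xi)=\frac{F(m+\sqrt\eps\,\xi)-F(m)}{\sqrt\eps}-\eps a\xi=A(m)\xi+\sqrt\eps\,R,\qquad R=\tfrac12D^2F(m)[\xi,\xi]+\sqrt\eps\,\tilde R .
\]
Then \eqref{eq:MV} is equivalent to $\E\xi=0$ together with
\begin{align}
\dot\xi&=\Psi-\E\Psi-k\xi+\sigma\eta(\mathbf e-2\eps m),\label{eq:xi}\\
\dot m&=F(m)+\eps P,\qquad P=\E R-\mu m.\label{eq:m}
\end{align}
Taylor's formula gives
\begin{align*}
|R|&\le C(|\xi|^2+|a||\xi|),&|\delta R|&\le C|\xi|^2|\delta m|+C(|\xi|+|\xi'|+|a|)|\delta\xi|,\\
|\tilde R|&\le C(|\xi|^3+|a||\xi|),&|\delta\tilde R|&\le C|\xi|^3|\delta m|+C(|\xi|^2+|\xi'|^2+|a|)|\delta\xi|.
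\end{align*}
When $\|\xi\|_4$ and $\|\xi'\|_4$ are bounded, H\"older's inequality therefore yields
\begin{equation}\label{eq:R}
\|R\|_2+\|\tilde R\|_1\le C,\qquad \|\delta R\|_2+\|\delta\tilde R\|_1\le C\bigl(|\delta m|+\|\delta\xi\|_4\bigr).
\end{equation}

We first study \eqref{eq:xi} for a prescribed continuous path with $|m|\le1/\eps$. It is solved by Picard iteration on the function $\E\Psi$, and it preserves $\E\xi=0$. Only centred solutions are considered.

\begin{lemma}\label{lem:xi}
There is $C_0$, independent of the path and of $M$, such that for $t\ge t_0$
\begin{equation}\label{eq:bound}
\|\xi(t)\|_4\le C_0\bigl(1+e^{-3c(t-t_0)}\|\xi(t_0)\|_4\bigr).
\end{equation}
For two paths, and corresponding solutions bounded in $L^4$ by $M_1=C_0(2+M)$,
\begin{equation}\label{eq:diff}
\|\delta\xi(t)\|_4\le Ce^{-3c(t-t_0)}+C\int_{t_0}^te^{-3c(t-s)}|\delta m(s)|\,ds .
\end{equation}
\end{lemma}

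\begin{proof}
By \eqref{eq:eighth} and $a\ge0$, we have $\delta\xi\cdot[\Psi(m,\xi)-\Psi(m,\xi')]\le|\delta\xi|^2/8$. Also $\Psi(m,0)=0$ and $|\Psi(m,\xi)-\Psi(m',\xi)|\le C|\delta m||\xi|$. The term $\E\Psi$ is orthogonal to centred variables, so
\[
\frac d{dt}\|\xi\|_2\le-\beta\|\xi\|_2+C,\qquad \frac d{dt}\|\delta\xi\|_2\le-\beta\|\delta\xi\|_2+C|\delta m| .
\]
For each realization of the mediator,
\[
\frac d{dt}|\xi|\le-\beta|\xi|+C\|\xi\|_2+C|\eta|,\qquad
\frac d{dt}|\delta\xi|\le-\beta|\delta\xi|+C\|\delta\xi\|_2+C(1+|\xi|+|\eta|)|\delta m| .
\]
Integrate the second pair of inequalities, take $L^4$ norms, and insert the integrated first pair. The resulting kernels are at most $C(1+s)e^{-\beta s}\le Ce^{-3cs}$.
\end{proof}

By \eqref{eq:bound}, every solution of \eqref{eq:MV} eventually has $\|\xi\|_4\le M_1$. From then on, \eqref{eq:m}, \eqref{eq:R} and $|\nabla H|\le\sqrt2$ give $\frac d{dt}H(m)\le\eps(C_1-H(m))$. Choose $\bar h$ larger than $C_1$, $h_\ell$ and $\max_{|m|\le M}H$. Call a solution \emph{settled} if $\|\xi(t)\|_4\le M_1$ and $H(m(t))\le\bar h$ for all $t\ge0$. Every solution is settled after a time shift, and those of Theorem~\ref{th:main}(iii) need no shift. Let $\mathcal K=D_{\bar h+4}$. Let $\chi$ be a smooth function equal to $1$ on $D_{\bar h+3}$ and to $0$ outside $\mathcal K$.

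For a path $m$ in $\mathcal K$ defined on $(-\infty,t]$, start \eqref{eq:xi} from $0$ at time $t_0$ and let $t_0\to-\infty$. By Lemma~\ref{lem:xi} the limit $\xi[m]$ exists and is the only solution bounded in $L^4$. Let $P[m]$ be the corresponding function $P$. Since the mediator is stationary, $m\mapsto P[m]$ commutes with time shifts. For $\theta\in\{c,2c\}$ put
\[
|\phi|_{t,\theta}=\sup_{s\le t}e^{-\theta(t-s)}|\phi(s)| ,
\]
the supremum being over the times at which $\phi$ is defined. By \eqref{eq:R} and \eqref{eq:diff},
\begin{equation}\label{eq:memory}
|P[m]|\le C,\qquad \|\delta\xi[m](t)\|_4+|\delta P[m](t)|\le C|\delta m|_{t,c}.
\end{equation}

\begin{lemma}\label{lem:reduction}
There is a vector field $G_\eps$ on $\mathcal K$, bounded and Lipschitz uniformly in $\eps$, such that the planar equation
\begin{equation}\label{eq:planar}
\dot m=F(m)+\eps\chi(m)G_\eps(m)
\end{equation}
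has the following properties.

(a) Each trajectory satisfies $P[m](t)=G_\eps(m(t))$. Any two trajectories satisfy $|\delta m|_{t,c}\le C|\delta m(t)|$.

(b) For each settled solution of \eqref{eq:MV} there is a trajectory $m^*$ with $|m(t)-m^*(t)|\le C\eps e^{-2ct}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $m$ be a path in $\mathcal K$ with $\dot m=F(m)+\eps\mathcal P(t)$ and $|\mathcal P|\le C$. Differentiating $s'\mapsto\varphi_{s-s'}(m(s'))$ gives Alekseev's formula
\[
m(s)=\varphi_{s-t}(m(t))-\eps\int_s^tD\varphi_{s-s'}(m(s'))\,\mathcal P(s')\,ds' .
\]
Subtract two such identities. Using \eqref{eq:poly} and $\int_s^t(1+s'-s)^2e^{\theta(t-s')}ds'\le Ce^{\theta(t-s)}$, we obtain
\begin{equation}\label{eq:back}
|\delta m|_{t,\theta}\le C|\delta m(t)|+C\eps\bigl(|\delta m|_{t,\theta}+|\delta\mathcal P|_{t,\theta}\bigr).
\end{equation}
All these norms are finite, so terms $C\eps|\delta m|_{t,\theta}$ can be absorbed on the left.

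(a) Fix $m_0\in\mathcal K$. To a continuous path $\tilde m:(-\infty,0]\to\mathcal K$ associate the solution of $\dot m=F(m)+\eps\chi(m)P[\tilde m](t)$ with $m(0)=m_0$. This solution stays in $\mathcal K$. By \eqref{eq:memory} and \eqref{eq:back},
\[
|\delta m|_{0,c}\le C|\delta m_0|+C\eps|\delta\tilde m|_{0,c}.
\]
The map is thus a contraction, and its fixed point $m(\cdot\,;m_0)$ is Lipschitz in $m_0$. Define $G_\eps(m_0)=P[m(\cdot\,;m_0)](0)$. Uniqueness of the fixed point gives $m(s+\cdot\,;m_0)=m(\cdot\,;m(s;m_0))$ for $s\le0$. The fixed points are therefore the backward trajectories of \eqref{eq:planar}, which proves (a). In particular the flow $\psi_t$ of \eqref{eq:planar} satisfies $\mathrm{Lip}(\psi_{-s})\le Ce^{cs}$ for $s\ge0$.

(b) Fix $t$. On $[0,t]$, compare the settled solution with the trajectory that passes through $m(t)$ at time $t$. By \eqref{eq:R} and \eqref{eq:diff}, $|\delta P|_{t,2c}\le Ce^{-2ct}+C|\delta m|_{t,2c}$. Since $\delta m(t)=0$, \eqref{eq:back} with $\mathcal P=\chi P$ gives $|\delta m|_{t,2c}\le C\eps e^{-2ct}$. In particular $|m(t-s)-\psi_{-s}(m(t))|\le C\eps e^{-2ct}$ for $0\le s\le\min(1,t)$. Hence, for $t'\ge t$ and $0\le s\le1$,
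\[
\bigl|\psi_{t-t'-s}(m(t'+s))-\psi_{t-t'}(m(t'))\bigr|\le C\eps\,e^{c(t'-t)}e^{-2ct'} .
\]
So $m^*(t)=\lim_{t'\to\infty}\psi_{t-t'}(m(t'))$ exists and is a trajectory. Summing over $t'=t,t+1,\dots$ gives the bound.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $G(m)=\sigma^2B(m)-\mu m$. On $\mathcal K$, both the supremum and the Lipschitz constant of $G_\eps-G$ are at most $C\sqrt\eps$.
\end{lemma}

\begin{proof}
Put
\[
\Xi(m,t)=\sigma\int_{-\infty}^te^{-k(t-s)}U_{t-s}(m)\,\eta(s)\mathbf e\,ds .
\]
By Appendix~\ref{app:flow}, $\Xi$ and its first two $m$-derivatives are bounded in $L^4$ on $\mathcal K$. By \eqref{eq:Q}, $\E\,\Xi\Xi^T=\sigma^2S$, so $\frac12\E D^2F(m)[\Xi,\Xi]=\sigma^2B(m)$. Differentiating $U_{s+t}(\varphi_tm)=D\varphi_t(m)U_s(m)$ at $t=0$ shows that
\[
\partial_t\Xi+D\Xi\,F=(A-k)\Xi+\sigma\eta\mathbf e .
\]
Along a trajectory of \eqref{eq:planar}, the difference $\zeta(t)=\xi[m](t)-\Xi(m(t),t)$ therefore solves
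\[
\dot\zeta=(A(m)-k)\zeta+\sqrt\eps\,Y,\qquad Y=R-\E R-2\sqrt\eps\,\sigma\eta m-\sqrt\eps\,\chi\,D\Xi\,G_\eps .
\]
For two trajectories, \eqref{eq:memory} and Lemma~\ref{lem:reduction}(a) give $\|\delta\xi(t)\|_4\le C|\delta m(t)|$. By \eqref{eq:R}, $\|Y\|_2\le C$ and $\|\delta Y(t)\|_2\le C|\delta m(t)|$. As $\zeta$ is bounded in $L^2$ on the whole time axis, \eqref{eq:eighth} gives first $\|\zeta\|_2\le C\sqrt\eps$ and then
\[
\|\delta\zeta(t)\|_2\le C\sqrt\eps\int_{-\infty}^te^{-\beta(t-s)}|\delta m(s)|\,ds\le C\sqrt\eps\,|\delta m(t)| .
\]
The lemma follows from these bounds, from \eqref{eq:R}, and from the identity
\[
G_\eps(m)-G(m)=\sqrt\eps\,\E\tilde R+\tfrac12\E D^2F(m)[\zeta,\xi+\Xi].\qedhere
\]
\end{proof}

\section{The planar dynamics and the proof of Theorem~\ref{th:main}}\label{app:planar}

\emph{The equilibrium.} The map $F$ is a diffeomorphism onto an open rectangle, and $F(0)=0$. Any equilibrium of \eqref{eq:planar} is therefore $O(\eps)$. Near the origin $m\mapsto F^{-1}(-\eps G_\eps(m))$ is a contraction, so there is exactly one equilibrium $m_\eps$. Put $X=m-m_\eps$. Where $\chi=1$, Lemma~\ref{lem:expansion} turns \eqref{eq:planar} into
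\[
\dot X=F(X)+\eps\hat G(X)+\eps^{3/2}\hat E(X),\qquad \hat G(X)=G(X)-G(0)+\bigl(A(X)-A(0)\bigr)\frac{m_\eps}\eps .
\]
Both $\hat G$ and $\hat E$ vanish at $0$. Uniformly in $\eps$, $\hat G$ is smooth and $\hat E$ is Lipschitz. Since $\dv F=0$, we have $\dv\hat G=\dv G=\sigma^2\dv B-2\mu$.

\emph{The return map.} The clockwise polar angle $\vartheta$ of $X\ne0$ has velocity $\Omega(X)+O(\eps)$, where $\Omega=X\cdot\nabla H(X)/|X|^2$ is bounded above and below by positive constants. Using $\vartheta$ as time and $h=H(X)$ as radial coordinate,
\[
\frac{dh}{d\vartheta}=\eps\,\mathcal A(h,\vartheta)+\eps^{3/2}\mathcal B(h,\vartheta),\qquad \mathcal A=\frac{\nabla H\cdot\hat G}{\Omega}.
\]
The function $\mathcal A$ is smooth for $h>0$. Both $\mathcal A$ and $\mathcal B$ are $O(h)$ and Lipschitz in $h$, uniformly in $\eps$ and down to $h=0$. Indeed, along a ray $dh/d|X|$ is of order $|X|$, the numerators are $O(|X|^2)$ with local Lipschitz constant $O(|X|)$, and the angular velocities of $F$, $\hat G$ and $\hat E$ have local Lipschitz constant $O(1/|X|)$. By the divergence theorem and $\sigma^2=\rho^2/(4\nu)$,
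\[
\mathcal M(h):=\int_0^{2\pi}\mathcal A\,d\vartheta=\int_{D_h}\dv\hat G=\frac{2\mu}\nu\,|D_h|\,\bigl(\Gamma(h)-\nu\bigr).
\]
During one turn $h$ changes by $O(\eps h)$, and this change has Lipschitz constant $O(\eps)$ in the initial value. The return map to the ray $\vartheta=0$ is thus
\[
\Pi(h)=h+\eps\mathcal M(h)+\eps^{3/2}\mathcal E(h),\qquad 0\le h\le\bar h+2,
\]
where $|\mathcal E(h)|\le Ch$, and $\mathcal E$ is Lipschitz uniformly in $\eps$ on compact subsets of $(0,\bar h+2]$.

The function $\mathcal M(h)/h$ has a nonzero limit at $0$, and its zeros $h_1,\dots,h_\ell$ are simple. So $\Pi$ has exactly $\ell$ positive fixed points, located at $h_i+O(\sqrt\eps)$, and $\Pi(h)-h$ has the same sequence of signs as $\Gamma(h)-\nu$. The last sign is negative. Since $\Pi$ is increasing, each of its orbits converges monotonically to a fixed point. At an attracting label the convergence is geometric, and a repelling fixed point attracts only itself. Near a positive fixed point the return time is Lipschitz in $h$, so its deviations from the period decay geometrically along an orbit. Hence every trajectory starting in $D_{\bar h+1}$ converges exponentially fast to $m_\eps$, or to one of $\ell$ periodic trajectories with a definite phase. On these, $H=h_i+O(\sqrt\eps)$ and the period is $T(h_i)+O(\sqrt\eps)$.

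\emph{Return to the network.} Let $m$ be a trajectory along which $\chi=1$ at all times. By Lemma~\ref{lem:reduction}(a), $w=m+\sqrt\eps\,\xi[m]$ solves \eqref{eq:MV}, and it depends only on the past of the mediator. It lies in the physical square: by \eqref{eq:model} its distance from the square decays exponentially, and it is bounded in $L^4$ on the whole time axis. The equilibrium and the periodic trajectories thus give one stationary and $\ell$ periodic solutions, with $\E|w-m|^2\le C\eps$. The bound on the order parameter follows from $1-\cos(\arg w-\arg m)\le2|w-m|^2/|m|^2$.

Now take any solution, shifted so as to be settled. By Lemma~\ref{lem:reduction}(b) and the analysis of $\Pi$, its mean converges exponentially fast to a constant or periodic trajectory $m^\infty$. By \eqref{eq:diff}, $\|\xi(t)-\xi[m^\infty](t)\|_4$ also decays exponentially. This proves (ii). Two continuous periodic functions whose distance tends to zero coincide, so there are no further stationary or periodic solutions. This completes (i).

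In (iii), Lemma~\ref{lem:reduction}(b) gives $m^*(0)-m_\eps=m(0)+O(\eps)$. If this vector is zero and $C$ is large, the hypothesis forces $h_0$ to be attracting, and the claim holds. Otherwise $m^*$ first meets the ray at a positive level $H(m(0))+O(\eps)$. For large $C$, this level lies on the same side of each repelling fixed point of $\Pi$ as $H(m(0))$ does of the corresponding $h_i$. This proves (iii).

For (iv), take a trajectory lying between a repelling state and an adjacent attracting one. It tends to the first as $t\to-\infty$ and to the second as $t\to+\infty$, and it gives a solution of \eqref{eq:MV} as above. Since $\|\delta\xi(t)\|_4\le C|\delta m(t)|$ for trajectories, this solution is arbitrarily close to the repelling state at very negative times. \qed

\section{Linear noise along a small orbit: proof of Theorem~\ref{th:threshold}}\label{app:threshold}

We compute with $\iota=\pm1$ in \eqref{eq:Q}. The joint model is $\iota=1$. Since $\Gamma$ is linear in $Q$, the split model is the average of the two cases.

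Let $m(t)=(p,q)$ be an orbit of $F$, and let $\eta$ now be a centred scalar process with covariance $e^{-\kappa|t-s|}$. Then $S(m(t))$ is the covariance of the bounded solution of $\dot\xi=(A(m(t))-k)\xi+(1,-\iota)\eta$. Put
\[
\varpi=\tfrac12\bigl(f'(p)+f'(q)\bigr),\qquad d=\tfrac12\bigl(f'(p)-f'(q)\bigr),\qquad \xi_1+i\xi_2=(1-i\iota)\,\mathsf Z .
\]
Then $\dot{\mathsf Z}=-(k+i\varpi)\mathsf Z+\iota d\,\overline{\mathsf Z}+\eta$. The moments $\mathsf C=\E\,\mathsf Z\eta$, $\mathsf N=\frac12\E|\mathsf Z|^2$ and $\mathsf W=\frac12\E\,\mathsf Z^2$ are smooth functions of $m(t)$, and they obey
\begin{equation}\label{eq:moments}
\begin{aligned}
\dot{\mathsf C}&=-(k+\kappa+i\varpi)\mathsf C+\iota d\,\overline{\mathsf C}+1,\\
\dot{\mathsf N}&=-2k\mathsf N+2\iota d\re\mathsf W+\re\mathsf C,\\
\dot{\mathsf W}&=-2(k+i\varpi)\mathsf W+2\iota d\,\mathsf N+\mathsf C .
\end{aligned}
\end{equation}
From $\dot p=g(q)$ and $\dot q=-g(p)$ we get
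\begin{equation}\label{eq:power}
\nabla H\cdot B=-\tfrac12\Bigl(S_{11}\frac d{dt}f'(p)+S_{22}\frac d{dt}f'(q)\Bigr)=-2\bigl(\dot\varpi\,\mathsf N+\iota\,\dot d\,\im\mathsf W\bigr).
\end{equation}

Take an orbit of small radius $R_0$, and set $\alpha=\rho R_0/\sqrt2$. With a suitable origin of time,
\[
\varpi=\omega(1+\alpha\cos\omega t)+O(\alpha^2),\qquad d=\omega\alpha\sin\omega t+O(\alpha^2).
\]
Expand each of $\omega\mathsf C$, $\omega^2\mathsf N$ and $\omega^2\mathsf W$ in the form $\mathsf X_0+\alpha(\mathsf X_c\cos\omega t+\mathsf X_s\sin\omega t)+O(\alpha^2)$, and average \eqref{eq:power} over a period. The constant terms drop out exactly, because $\dot\varpi$ and $\dot d$ have zero average. The right side gives $\alpha^2(\mathsf N_s-\iota\im\mathsf W_c)+O(\alpha^3)$. By the divergence theorem, the left side gives $\frac12\omega R_0^2\dv B(0)+o(R_0^2)$. Hence
\begin{equation}\label{eq:G0pre}
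\Gamma(0)=\frac{\rho^4}{8\mu\omega}\bigl(\mathsf N_s-\iota\im\mathsf W_c\bigr).
\end{equation}

At order zero, \eqref{eq:moments} gives
\[
\mathsf C_0=\frac1{v+i},\qquad \mathsf N_0=\frac{\re\mathsf C_0}{2u},\qquad \mathsf W_0=\frac{\mathsf C_0}{2(u+i)} .
\]
At order $\alpha$, in the time $s=\omega t$, each equation has the form $\mathsf X'=-E\mathsf X+J_c\cos s+J_s\sin s$. Its periodic solution has $\mathsf X_c=(EJ_c-J_s)/(E^2+1)$ and $\mathsf X_s=(EJ_s+J_c)/(E^2+1)$. The data are
\[
\begin{array}{c|ccc}
 &E&J_c&J_s\\ \hline
\mathsf C&v+i&-i\mathsf C_0&\iota\overline{\mathsf C}_0\\
\mathsf N&2u&\re\mathsf C_c&2\iota\re\mathsf W_0+\re\mathsf C_s\\
\mathsf W&2(u+i)&-2i\mathsf W_0+\mathsf C_c&2\iota\mathsf N_0+\mathsf C_s
\end{array}
\]
With $\Delta=v(v^2+1)(v^2+4)$, we find in turn
\begin{align*}
\Delta\,\mathsf C_c&=-(v^2+1)(2+iv)-\iota(v^2+2-iv),\\
\Delta\,\mathsf C_s&=-3v-i(v^2-2)+\iota(v^3+3v+2i),\\
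(4u^2+1)\Delta\,\mathsf N_s&=-2(v^2+3uv+1)+\iota\Bigl[\frac{2uv(v^2+4)(uv-1)}{u^2+1}+2uv(v^2+3)-v^2-2\Bigr],\\
-\iota(4u^2+1)(4u^2+9)\Delta\im\mathsf W_c&=-\bigl[8v^3(v+u)+(8u^2+38)v^2+(8u^3+34u)v+8u^2+18\bigr]\\
&\quad+\iota\bigl[(8u^2-6)v^3(v+u)+(12u^2-33)v^2+(8u^3-30u)v-8u^2-18\bigr].
\end{align*}
Insert the last two expressions into \eqref{eq:G0pre}. Setting $\iota=1$ gives the formula in (a). Keeping only the terms free of $\iota$ on their right sides gives (b).

It remains to determine the sign in (a). The number $u_-<1$ is the positive root of $8u^4+6u^2-7$. For $u\le u_-$ the first term of $\mathcal N$ is non-positive and the others are negative. For $u>u_-$ the quotient $\mathcal N/v^2$ increases strictly to $+\infty$ as a function of $v$. Its sign on $v>u$ is then decided by
\[
\mathcal N(u,u)=(u^4-u^2-4)(4u^2+1)(4u^2+9),
\]
which is non-negative exactly when $u\ge u_+$. \qed

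\section{Strong coupling: proof of Theorem~\ref{th:onset}}\label{app:strong}

Since the derivatives of $F$ are bounded, $U_s=I+sA+O(s^2e^{Ls})$ in the uniform $C^3$ norm on $\R^2$, for some $L$. The weight in \eqref{eq:S} has mass $c_0(k)=1/[k(k+\kappa)]$. Its integral against $s$ is $c_1=-c_0'(k)/2\ge c_0/(2k)$. Its integral against $(s+s')^2e^{L(s+s')}$ is $c_0''(k-L)$, which is at most $Cc_1/k$ for $k\ge2L$, uniformly in $\kappa$. Therefore
\[
S=c_0Q+c_1(AQ+QA^T)+O(c_1/k)\quad\text{in }C^3 .
\]
In the joint model $(AQ)_{11}=-f'(q)$ and $(AQ)_{22}=f'(p)$. Hence
\[
\dv B=\tfrac12\bigl(f''(q)\,\partial_pS_{22}-f''(p)\,\partial_qS_{11}\bigr)=2c_1\bigl[f''(p)f''(q)+O(1/k)\bigr]\quad\text{in }C^2 .
\]
By Appendix~\ref{app:flow}, it follows that
\begin{equation}\label{eq:Theta}
\Gamma(h)=\frac{\rho^4\omega^2c_1}{4\mu}\bigl[\Theta(h)+O(1/k)\bigr],\qquad \Theta(h)=\frac1{\rho^2\omega^2|D_h|}\int_{D_h}f''(p)f''(q)\,dp\,dq,
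\end{equation}
uniformly on $[0,\infty)$ and in $C^1[0,1]$. We have $\Theta(0)=1$, and $\Theta\to0$ at infinity because $f''$ is integrable.

We compute $\Theta$ by a Laplace transform. For $\lambda>0$, give $p$ the probability density proportional to $e^{-\lambda\Phi(p)}$. Since $f'=f(1-f)$, the variable $f(p)$ has the beta distribution with parameters $\lambda f(0)$ and $\lambda(1-f(0))$. The mean of $f''=f(1-f)(1-2f)$ is therefore $-\rho\omega\lambda^2/[(\lambda+1)(\lambda+2)]$. Using $d|D_h|/dh=T(h)$, we get
\[
\int_0^\infty e^{-\lambda h}|D_h|\,\Theta(h)\,dh=\frac{\lambda^3}{(\lambda+1)^2(\lambda+2)^2}\int_0^\infty e^{-\lambda h}T(h)\,dh .
\]
Inversion shows that $\Theta$ is a weighted average of a function that does not depend on $\rho$:
\[
\Theta(h)=\frac{\int_0^h\Lambda(s)\,T(h-s)\,ds}{\int_0^hT(h-s)\,ds},\qquad \Lambda(s)=(5-s)e^{-s}-(4+8s)e^{-2s}.
\]
From $\Lambda(0)=1$ and $\Lambda'(0)=-6$ we obtain $\Theta'(0)=-3$. Moreover $\Lambda(s)<1$ for $s>0$. To see this, write
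\[
e^{2s}\bigl(1-\Lambda(s)\bigr)=(e^s-1)(e^s-4)+s(e^s+8).
\]
As $s\ge1-e^{-s}$, the right side is at least $(e^s-1)(e^s+8e^{-s}-3)$, which is positive. Thus $\Theta(h)<1$ for all $h>0$.

Choose $h_*\in(0,1)$ with $\Theta'\le-2$ on $[0,h_*]$. Then $\sup_{h\ge h_*}\Theta<1$. By \eqref{eq:Theta}, for all large $k$ and all $\kappa$,
\[
\Gamma(0)>0,\qquad \Gamma'<0\ \text{ on }[0,h_*],\qquad \sup_{h\ge h_*}\Gamma<\Gamma(0),\qquad \Gamma'(0)/\Gamma(0)=-3+O(1/k).
\]
For $\sup_{h\ge h_*}\Gamma<\nu<\Gamma(0)$, equation \eqref{eq:sc} therefore has a single root. It lies in $(0,h_*)$, where $\Gamma'<0$, and its asymptotics follow from $\Gamma(h)=\Gamma(0)+\Gamma'(0)h+o(h)$. \qed

\end{document}
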